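\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{example}{Example}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Hom}{Hom}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\title{The Optimal Rank Reduction Bound in Hyperbolic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the best Barvinok--Pataki bound that any hyperbolic polynomial can have. For a hyperbolic polynomial $p$, let $\rho_p(m)$ be the least $r$ such that every solvable hyperbolic program for $p$ with $m$ linear constraints has an optimal solution of rank at most $r$. We prove that the minimum of $\rho_p(m)$ over all $p$ of degree $d$, in any number of variables, is exactly
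$\min\{\lfloor(1+\sqrt{1+8m})/4\rfloor,\lceil d/3\rceil\}$.
The first term is attained by quaternionic semidefinite programming and the second by cubics built from Clifford algebras. The proof shows that every hyperbolicity cone degenerates to a homogeneous cone whose rank reduction is at least as good. We also show (i) that $\rho_p(5)=1$ and $d\ge4$ force the cone to have the quaternionic semidefinite cone of order $d-2$ as a face, and (ii) that rank constraints up to $(1-\epsilon)\sqrt{m/2}$ are NP-hard, under nonuniform reductions, for every family of rank-one generated hyperbolicity cones of polynomial dimension.
\end{abstract}
\maketitle

\section{Introduction}
In this paper, we determine how far rank reduction can go in hyperbolic programming (HP). Our main result covers all hyperbolic polynomials, with no assumption of symmetry or of a determinantal representation.

A solvable linear program (LP) with $m$ equality constraints has an optimal solution with at most $m$ nonzero entries. For semidefinite programming (SDP), Barvinok and Pataki \cite{Barvinok,Pataki98} obtain an optimal solution of rank at most about $\sqrt{2m}$. The bound improves to about $\sqrt m$ over the complex numbers and to about $\sqrt{m/2}$ over the quaternions \cite{Faybusovich}. Dai and Lim \cite{DaiLim} proposed hyperbolic rank as the common setting for such results. They proved rank reduction theorems for second order cone programming (SOCP) and for convex quadratically constrained programs, and showed that rank-constrained SDP becomes NP-hard a constant factor below $\sqrt{2m}$. Their framework raises a basic question. Does the sequence $m,\sqrt{2m},\sqrt m,\sqrt{m/2}$ continue? A family of hyperbolic polynomials with a bound such as $m^{1/3}$ or $\log m$ would give exact convex relaxations for far more constraints than SDP does.

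We show that the sequence stops. Let $\rho_p(m)$ be the best rank bound that holds for all hyperbolic programs with polynomial $p$ and $m$ linear constraints. Theorem~\ref{thm:main} states that
\[
\min_{\deg p=d}\rho_p(m)=\min\left\{\left\lfloor\frac{1+\sqrt{1+8m}}{4}\right\rfloor,\ \left\lceil\frac d3\right\rceil\right\}
\qquad\text{for all } d,m\ge1 .
\]
Thus the square root law is a limit on all of HP, and quaternionic SDP is exactly optimal until the rank reaches a third of the degree. There the law breaks down: for any $m$, a suitable product of cubics always admits reduction to rank $\lceil d/3\rceil$. For comparison, products of large Lorentz cones reach $d/2$. As a special case, a cubic can guarantee solutions of rank at most one for any prescribed number of constraints, while no polynomial of degree four or more can guarantee them for six.

The proof has two parts. First, we show that every hyperbolic polynomial has a limit, under linear changes of variables, whose cone is homogeneous, and that $\rho_p$ cannot increase in the limit. Second, we solve the extremal problem for homogeneous cones. The quaternions enter through Frobenius' theorem on real division algebras, and the number three through a counting argument in a directed graph.

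We then give two applications to cones whose extreme rays have rank one. A polynomial of degree $d\ge4$ that matches quaternionic SDP at the single value $m=5$ must contain quaternionic SDP of order $d-2$ as a face. Also, the hardness theorem of \cite{DaiLim} has a nonuniform analogue for all these cones, with $\sqrt{m/2}$ in place of $\sqrt{2m}$.

\subsection{Further related works}
Bounding rank through the dimension of a face is due to Pataki \cite{Pataki98,Pataki00}, and Faybusovich \cite{Faybusovich} carried this out for symmetric cones. Hyperbolic rank and its relation to faces are studied in \cite{Renegar,Branden,Saunderson,ItoLourenco}. We know of no earlier bound, valid for all hyperbolicity cones, on the smallest dimension of a face of large rank. A semidefinite representation does not give one, because matrix rank can be arbitrarily larger than hyperbolic rank. Moreover, such a representation need not exist \cite{OpenAI}.

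Our degeneration argument combines semialgebraic geometry with Benz\'ecri's rescaling method for convex domains \cite{Benzecri}. The theory of homogeneous cones is due to Vinberg \cite{Vinberg}, and we use Ishi's matrix form of it \cite{GraczykIshi}. Their hyperbolic polynomials and faces are studied in \cite{Guler,GILmin,GILfaces}. The graph in Section~\ref{sec:hom} is a version of the data by which Nakashima \cite{Nakashima} describes their relative invariants. The extremal cubics are those of the special Vinberg cones \cite{Vinberg,AC}.

\section{Rank Reduction for Hyperbolic Programming}
In this section, we define the rank reduction function of a hyperbolic polynomial and express it in terms of faces. We then compute the classical examples and state the main theorems.

\begin{definition}
A form $p$ of degree $d\ge1$ on $\R^n$ is \emph{hyperbolic in direction $e$} if $p(e)>0$ and, for every $x$, all roots of $\lambda\mapsto p(x-\lambda e)$ are real. These roots are the \emph{eigenvalues} of $x$. Their sum is the linear function $\tr(x)$, and the number of nonzero ones is $\rank(x)$. The cones $\Lambda_{++}=\Lambda_{++}(p)$ and $\Lambda_+=\Lambda_+(p)$ consist of the points whose eigenvalues are all positive, respectively all nonnegative.
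\end{definition}

We use the following standard facts \cite{Garding,Renegar,Branden}; see also \cite[Section 2.1]{ItoLourenco}.
\begin{enumerate}
\item[(H1)] $\Lambda_{++}$ is convex and is the connected component of $e$ in $\{p\ne0\}$. The form $p$ is hyperbolic in every direction in $\Lambda_{++}$, with the same cones and the same rank function.
\item[(H2)] $\rank(v)=0$ if and only if $v\in\Lambda_+\cap(-\Lambda_+)$. Translation by such a $v$ preserves $p$.
\item[(H3)] Every face $F$ of $\Lambda_+$ is exposed. The rank takes a constant value $\rank(F)$ on the relative interior of $F$, and smaller values on its relative boundary.
\item[(H4)] $\rank(x+y)\le\rank(x)+\rank(y)$ for $x,y\in\Lambda_+$.
\end{enumerate}
For fixed $d$ and $e$, the eigenvalues depend continuously on the pair $(p,x)$. Hence the rank is lower semicontinuous in this pair.

\begin{definition}
Consider the hyperbolic program
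\begin{equation}\label{eq:hp}
\begin{split}
\underset{x\in\R^n}{\textrm{minimize}}\hspace{2mm}& c^Tx\\
\textrm{subject to}\hspace{2mm}& Ax=b;\\
& x\in\Lambda_+,
\end{split}
\end{equation}
where $A\in\R^{m\times n}$. We let $\rho_p(m)$ be the least integer $r$ such that, for all $A,b,c$ for which \eqref{eq:hp} has an optimal solution, it has one of rank at most $r$.
\end{definition}

The function $\rho_p$ is nondecreasing in $m$. By (H2), $p$ descends to the quotient by $\Lambda_+\cap(-\Lambda_+)$. A program on the quotient lifts to a program with the same number of constraints and the same ranks. Lower bounds on $\rho_p$ therefore reduce to the pointed case, and \emph{we assume from now on that all cones are pointed}.

\begin{lemma}\label{lem:faces}
For every $m\ge1$,
\[
\rho_p(m)=\max\{\rank(F): F\text{ is a face of }\Lambda_+,\ \dim F\le m\}.
\]
Moreover, some program \eqref{eq:hp} has a bounded feasible set that meets $\Lambda_{++}$ and a unique optimal solution, whose rank is $\rho_p(m)$.
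\end{lemma}

\begin{proof}
The upper bound is Pataki's argument. A nonempty optimal set contains no line, so it contains an extreme point $x$ of the feasible set. Let $F$ be the face with $x$ in its relative interior. Extremality makes $A$ injective on $\spn F$, so $\dim F\le m$.

Conversely, let $F$ attain the maximum. It is nonzero because $\Lambda_+$ has extreme rays. Take $x$ in its relative interior with $\tr(x)=\tr(e)$, and choose a complement $W$ of $\spn F$ with $W\subset\ker\tr$. If $F\neq\Lambda_+$, then $e-x\notin\spn F$, and we choose $W$ to contain $e-x$. The affine space $x+W$ is defined by $\dim F\le m$ equations. It meets $\Lambda_{++}$, meets $\Lambda_+$ in a bounded set, and meets $F$ only in $x$. If $c$ exposes $F$, then $x$ is the unique optimal solution.
\end{proof}

\subsection{Examples of rank reduction}
\begin{example}
For LP, $p=x_1\cdots x_d$ and a face of rank $r$ has dimension $r$. Thus $\rho_p(m)=\min\{m,d\}$. For SOCP over $d/2$ Lorentz cones, each of dimension greater than $m$, a face of dimension at most $m$ has at most one ray from each factor. Thus $\rho_p(m)=\min\{m,d/2\}$.
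\end{example}

\begin{example}
Let $p$ be the determinant on Hermitian $d\times d$ matrices over $\R$, $\mathbb C$ or $\mathbb H$ (the Moore determinant in the last case), and let $a=1,2,4$ respectively. A face of rank $r$ has dimension $r+a\binom r2$ \cite{FK}. Over $\mathbb H$ this is $r(2r-1)$, so
\begin{equation}\label{eq:quat}
\rho_p(m)=\min\left\{\left\lfloor\frac{1+\sqrt{1+8m}}4\right\rfloor,\ d\right\}.
\end{equation}
\end{example}

\subsection{The optimal bound}
\begin{theorem}\label{thm:main}
Let $d,m\ge1$ be integers. Every hyperbolic polynomial $p$ of degree $d$ satisfies
\[
\rho_p(m)\ge\min\left\{\left\lfloor\frac{1+\sqrt{1+8m}}{4}\right\rfloor,\ \left\lceil\frac d3\right\rceil\right\},
\]
and equality holds for some hyperbolic polynomial of degree $d$.
\end{theorem}

By Lemma~\ref{lem:faces}, the lower bound says that for each $r\le\lceil d/3\rceil$, the cone has a face of rank at least $r$ and dimension at most $r(2r-1)$. We prove a stronger statement: the sooner a cone improves on LP, the longer it must obey the square root law.

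\begin{theorem}\label{thm:tradeoff}
Let $p$ be hyperbolic of degree $d$, and let $r,s\ge1$ be integers with $r+2s\le d+2$. Then
\[
\rho_p\bigl(r(2r-1)\bigr)\ge r\qquad\text{or}\qquad\rho_p(s)\ge s .
\]
\end{theorem}

We explain the idea before turning to the proof. A general hyperbolicity cone has no algebraic structure from which to construct faces. However, a limit of cones that admit rank reduction still admits it. We may therefore rescale the cone and pass to a limit, and repeat until nothing changes. Section~\ref{sec:deg} shows that the final cone is homogeneous. Section~\ref{sec:hom} finds small faces of large rank in that cone and completes the proofs of both theorems.

\section{Degeneration to Homogeneous Cones}\label{sec:deg}
In this section, we first show that degeneration does not increase $\rho_p$. We then show that every hyperbolic polynomial degenerates to an explicit matrix model.

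\subsection{Rank reduction under degeneration}
\begin{definition}
Let $q$ be hyperbolic in direction $e'$, with pointed cone. We call $q$ a \emph{degeneration} of $p$ if $p\circ g_\nu\to q$ for some linear isomorphisms $g_\nu$ with $g_\nu e'\in\Lambda_{++}(p)$.
\end{definition}

A degeneration has the same degree and dimension as $p$. Each point of $\Lambda_{++}(q)$ lies in $\Lambda_{++}(p\circ g_\nu)=g_\nu^{-1}\Lambda_{++}(p)$ for large $\nu$. Hence a degeneration of $q$ is again a degeneration of $p$.

\begin{lemma}\label{lem:semi}
If $q$ is a degeneration of $p$, then $\rho_q(m)\le\rho_p(m)$ for all $m\ge1$.
\end{lemma}

\begin{proof}
Put $p_\nu=p\circ g_\nu$, so that $\rho_{p_\nu}=\rho_p$ by (H1). Take the program for $q$ given by Lemma~\ref{lem:faces}. Let $x$ be its optimal solution and $y\in\Lambda_{++}(q)$ a feasible point. Consider the programs for $p_\nu$ with the same data $A,b,c$. For large $\nu$, their feasible sets contain $y$ and are uniformly bounded. Indeed, normalizing an unbounded sequence of feasible points would give a nonzero $v\in\Lambda_+(q)$ with $Av=0$.

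These programs thus have optimal solutions $x_\nu$ of $p_\nu$-rank at most $\rho_p(m)$. Any limit point $x'$ of this sequence is feasible for $q$. For $0<t\le1$, the point $(1-t)x+ty$ is feasible for $p_\nu$ when $\nu$ is large, so $c^Tx'\le c^T((1-t)x+ty)$. Letting $t\to0$ gives $x'=x$. Lower semicontinuity of rank now gives $\rho_q(m)=\rank(x)\le\rho_p(m)$.
\end{proof}

\subsection{Triangular models}
An open convex cone is \emph{homogeneous} if its linear automorphisms act transitively on it. We recall the matrix description of such cones. Take positive integers $N_1,\dots,N_k$ and subspaces $V_{ji}\subset\R^{N_j\times N_i}$, for $1\le i<j\le k$, such that
\begin{enumerate}
\item[(V1)] $V_{lj}V_{ji}\subset V_{li}$ for $i<j<l$;
\item[(V2)] $V_{li}V_{ji}^T\subset V_{lj}$ for $i<j<l$;
\item[(V3)] $AA^T$ is a multiple of the identity for each $A\in V_{ji}$.
\end{enumerate}
Let $\cZ$ be the space of symmetric block matrices $X$ with $X_{ii}\in\R I_{N_i}$ and $X_{ji}\in V_{ji}$ for $i<j$. Let $\cZ_+$ and $\cZ_{++}$ be its positive semidefinite and positive definite parts. Let $\cT$ be the group of block lower triangular matrices $T$ with $T_{ii}=t_iI_{N_i}$, $t_i>0$, and $T_{ji}\in V_{ji}$.

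The maps $X\mapsto TXT^T$ preserve $\cZ$ and act simply transitively on $\cZ_{++}$. Every homogeneous cone with pointed closure is linearly isomorphic to some $\cZ_{++}$ \cite[Section 3.2]{GraczykIshi}.

We write $[k]=\{1,\dots,k\}$ and $n_{ji}=\dim V_{ji}$. For $J\subset[k]$, let $E_J$ be the block diagonal matrix with identity blocks at the positions in $J$ and zeros elsewhere, and let $E_i=E_{\{i\}}$. The matrices of $\cZ_+$ supported on $J\times J$ form a face $F_J$ with $E_J$ in its relative interior, and
\begin{equation}\label{eq:dim}
\dim F_J=|J|+\sum_{i,j\in J,\ i<j}n_{ji}.
\end{equation}
Every element of $\cZ_+$ equals $TE_JT^T$ for some $T\in\cT$ and $J\subset[k]$ \cite{Ishi}. So every face is the image of some $F_J$ under $\cT$; see also \cite{GILfaces}.

\begin{definition}
A \emph{triangular model} is a form $q$ on such a space $\cZ$ that is hyperbolic in direction $I$, has $\Lambda_+(q)=\cZ_+$, and satisfies $q(TXT^T)=q(TT^T)\,q(X)$ for all $T\in\cT$ and $X\in\cZ$.
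\end{definition}

In a triangular model the rank is invariant under $\cT$, by (H1). The polynomial $q(\sum_ix_iE_i)$ is multiplicative, so it is a monomial $\prod_ix_i^{\sigma_i}$. Consequently
\begin{equation}\label{eq:rank}
\rank(F_J)=\sigma(J):=\sum_{i\in J}\sigma_i,\qquad \sigma([k])=d,
\end{equation}
and $\sigma_i\ge1$ by (H2).

\begin{theorem}\label{thm:deg}
Every hyperbolic polynomial with pointed cone degenerates to a triangular model.
\end{theorem}

The proof uses the smooth form of Abels' slice theorem \cite{Abels}. Let a Lie group $G$ with finitely many components act smoothly and properly on a manifold $\Sigma$, and let $K\subset G$ be a maximal compact subgroup. Then there is a $K$-invariant submanifold $\Sigma_0$ such that $G\times_K\Sigma_0\to\Sigma$ is a diffeomorphism, and $\Sigma$ is diffeomorphic to the product of $\Sigma_0$ with a Euclidean space.

\begin{proof}
We proceed in three steps:
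\begin{enumerate}
\item find a degeneration whose normalized copies form a compact set;
\item show that its cone is homogeneous;
\item keep the cone fixed and degenerate the polynomial to a triangular model.
\end{enumerate}

\textbf{(1)} For a hyperbolic $f$ of degree $d$ and $a\in\Lambda_{++}(f)$, let $Q_{f,a}$ be the Hessian of $-\log f$ at $a$. Then $Q_{f,a}(x)$ is the sum of the squares of the eigenvalues of $x$ in direction $a$. Thus $Q_{f,a}(a)=d$, and $Q_{f,a}$ is positive definite exactly when the cone is pointed.

Fix $e_0\in\R^n$ with $\|e_0\|^2=d$. Let $\cN$ be the set of forms $f$ of degree $d$ that are hyperbolic in direction $e_0$ and satisfy $f(e_0)=1$ and $Q_{f,e_0}=\|\cdot\|^2$. This set is closed and semialgebraic. It is compact because its elements satisfy $|f(x)|\le\|x\|^d$.

Suppose that $f$ has a pointed cone, $a\in\Lambda_{++}(f)$ and $f(a)=1$. There is a linear isometry $g$ from $\|\cdot\|^2$ to $Q_{f,a}$ with $ge_0=a$, and then $f\circ g\in\cN$. In particular we may assume $p\in\cN$. By (H1), the semialgebraic sets
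\[
[f]=\cN\cap\{f\circ g: g\in GL_n(\R),\ ge_0\in\Lambda_{++}(f)\},\qquad f\in\cN,
\]
partition $\cN$. We call them classes.

The closure of a class is a union of classes. To see this, let $f_\nu\in[f]$ converge to $h$, and let $h\circ g\in[h]$ with $ge_0\in\Lambda_{++}(h)$. For large $\nu$ we have $ge_0\in\Lambda_{++}(f_\nu)$. Put $a_\nu=f_\nu(ge_0)^{-1/d}e_0$. Then $a_\nu\to e_0$ and $Q_{f_\nu\circ g,a_\nu}\to\|\cdot\|^2$. The Gram--Schmidt process gives $u_\nu\to I$ with $u_\nu e_0=a_\nu$ and $f_\nu\circ g\circ u_\nu\in[f]$. These forms converge to $h\circ g$, as required.

Choose $q\in\overline{[p]}$ with $\dim[q]$ minimal. The set $\overline{[q]}\setminus[q]$ is a union of classes in $\overline{[p]}$, and its dimension is less than $\dim[q]$ \cite[Proposition 2.8.13]{BCR}. It is therefore empty. So $q$ is a degeneration of $p$ and $[q]$ is compact.

\textbf{(2)} Let $\Sigma=\{x\in\Lambda_{++}(q):q(x)=1\}$. This is a contractible manifold. Let $G$ be the group of linear automorphisms that preserve both $q$ and $\Lambda_{++}(q)$. It is closed in $GL_n(\R)$ and semialgebraic, so it is a Lie group with finitely many components. Each $\gamma\in G$ is an isometry from $Q_{q,x}$ to $Q_{q,\gamma x}$. Hence $\gamma$ and $\gamma^{-1}$ stay bounded when $x$ and $\gamma x$ stay in a compact subset of $\Sigma$, and the action on $\Sigma$ is proper.

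We claim that $\Sigma/G$ is compact. Given a sequence $x_\nu\in\Sigma$, choose $g_\nu$ with $g_\nu e_0=x_\nu$ and $q\circ g_\nu\in[q]$. Along a subsequence, $q\circ g_\nu\to q\circ g$ for some $g$ with $ge_0\in\Sigma$. Orbits of real algebraic group actions are locally closed, so the orbit map $u\mapsto q\circ u$ on $GL_n(\R)$ is open onto its image. Thus there are $u_\nu\to g$ with $q\circ u_\nu=q\circ g_\nu$. The maps $\gamma_\nu=u_\nu g_\nu^{-1}$ preserve $q$, and
\[
\gamma_\nu x_\nu=u_\nu e_0\longrightarrow ge_0\in\Sigma .
\]
For large $\nu$, the map $\gamma_\nu$ sends a point of $\Lambda_{++}(q)$ into $\Lambda_{++}(q)$. As this cone is a component of $\{q\ne0\}$, we get $\gamma_\nu\in G$. This proves the claim.

Now apply Abels' theorem. Since $\Sigma_0/K\cong\Sigma/G$, the slice $\Sigma_0$ is a compact manifold without boundary. It is contractible because $\Sigma$ is. A closed manifold has nonzero top homology modulo $2$, so $\Sigma_0$ is a point. Hence $G$ is transitive on $\Sigma$, and $\Lambda_{++}(q)$ is homogeneous.

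\textbf{(3)} Identify $\Lambda_{++}(q)$ with some $\cZ_{++}$. Let $\mathcal C$ be the closure of the set of forms
\[
X\mapsto q(TXT^T)/q(TT^T),\qquad T\in\cT .
\]
Each of these forms equals $1$ at $I$ and is hyperbolic in direction $I$ with cone $\cZ_+$. Its smallest and largest eigenvalues at $X$ are therefore those of the matrix $X$. These properties bound the forms and pass to limits. So $\mathcal C$ is compact and consists of degenerations of $q$ with cone $\cZ_+$. We view $\mathcal C$ as a $\cT$-invariant subset of the projective space of forms. A fixed point of $\cT$ in $\mathcal C$ is a triangular model.

A fixed point exists by the usual argument for triangular groups. Since $\cT$ is connected and solvable, it has a chain of connected subgroups $\{I\}=\cT_0\subset\cT_1\subset\dots\subset\cT$, each normal and of codimension one in the next. Suppose that $f\in\mathcal C$ is fixed by $\cT_{i-1}$. Take $Y$ in the Lie algebra of $\cT_i$ but not in that of $\cT_{i-1}$. Since $Y$ is lower triangular, it acts on forms with real eigenvalues. By the Jordan normal form, the orbit of $f$ under $\exp(tY)$ converges in projective space as $t\to\infty$. The limit lies in $\mathcal C$ and is fixed by $\cT_{i-1}$ and by all $\exp(tY)$, hence by $\cT_i$. Induction finishes the proof.
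\end{proof}

\section{Rank Reduction for Homogeneous Cones}\label{sec:hom}
In this section, we prove the lower bounds by comparing the dimensions $n_{ji}$ of a triangular model with its ranks $\sigma_i$. We then construct examples showing that the bounds are tight.

\subsection{The lower bound}
The first lemma is the source of the quaternionic constant. It involves four indices, which is why cubics escape it.

\begin{lemma}\label{lem:four}
If $i<h<j<l$ and $n_{jh}>0$, then $n_{hi}\,n_{lj}\le4n_{li}$.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the real algebra generated by the symmetric matrices
\[
\begin{bmatrix}\alpha I_{N_i}&A^T\\A&\beta I_{N_h}\end{bmatrix},\qquad \alpha,\beta\in\R,\quad A\in V_{hi}.
\]
It contains the two block projections $\pi_i$ and $\pi_h$. For $a\in\{j,l\}$, let
\[
W_a=\{[\,B\ \ C\,]:B\in V_{ai},\ C\in V_{ah}\}.
\]
Right multiplication by a generator sends $[\,B\ \ C\,]$ to $[\,\alpha B+CA\ \ \ BA^T+\beta C\,]$. By (V1) and (V2), $W_a$ is a right $\mathcal A$-module. It is a direct sum of simple modules, because the generators act by self-adjoint maps for the Frobenius inner product.

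As $n_{jh}>0$, some simple submodule $U\subset W_j$ has $U\pi_h\ne0$. So $U$ contains an element $[\,0\ \ C\,]$ with $C\ne0$. By (V3), the map $A\mapsto CA$ is injective on $V_{hi}$. Hence
\[
\dim U\pi_i\ge n_{hi}.
\]
By (V1), left multiplication by $R\in V_{lj}$ is a module map $U\to W_l$. By (V3), $RC\ne0$ when $R\ne0$. Hence
\[
\dim\Hom_{\mathcal A}(U,W_l)\ge n_{lj}.
\]
By Schur's lemma and Frobenius' theorem, $\Hom_{\mathcal A}(U,U)$ is $\R$, $\mathbb C$ or $\mathbb H$, so it has dimension at most $4$. Thus $U$ occurs at least $n_{lj}/4$ times in $W_l$, and
\[
n_{li}=\dim W_l\pi_i\ge\frac{n_{lj}}4\,\dim U\pi_i\ge\frac{n_{lj}\,n_{hi}}4.\qedhere
\]
\end{proof}

Next we define a directed graph on $[k]$. Fix $i$. For $j=i+1,\dots,k$ in turn, let
\[
M_{ji}=\{B\in V_{ji}: BA_{hi}^T=0\text{ for every }h<j\text{ with }i\to h\},\qquad\mu_{ji}=\dim M_{ji}.
\]
If $\mu_{ji}>0$, draw an edge $i\to j$ and choose $A_{ji}\in M_{ji}$ with $A_{ji}A_{ji}^T=I$. This is possible by (V3). By construction, $A_{ji}A_{hi}^T=0$ for distinct edges $i\to j$ and $i\to h$. The next lemma is closely related to the formulas of \cite{Nakashima}, and we give a direct proof.

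\begin{lemma}\label{lem:graph}
In a triangular model,
\begin{align}
n_{li}&=\mu_{li}+\sum_{j:\ i\to j,\ j<l}n_{lj}&&\text{for all }i<l,\label{eq:rec}\\
\sigma_i&\ge\sum_{j:\ i\to j}\sigma_j&&\text{for all }i.\label{eq:flow}
\end{align}
\end{lemma}

\begin{proof}
By (V2), the map $B\mapsto(BA_{ji}^T)_j$ sends $V_{li}$ to $\bigoplus_{i\to j,\,j<l}V_{lj}$. Its kernel is $M_{li}$. It is onto, since $\sum_jC_jA_{ji}$ lies in $V_{li}$ by (V1) and is sent to $(C_j)_j$. This proves \eqref{eq:rec}.

Let $\hat A$ be the block matrix with $A_{ji}$ at position $(j,i)$ for each edge $i\to j$, and zeros elsewhere. Then $I+t\hat A\in\cT$, and
\[
t^{-2}(I+t\hat A)E_i(I+t\hat A)^T\longrightarrow\hat A\hat A^T=\sum_{j:\ i\to j}E_j\qquad\text{as }t\to\infty .
\]
The left side has rank $\sigma_i$. Lower semicontinuity of rank and \eqref{eq:rank} give \eqref{eq:flow}.
\end{proof}

Call $i$ an \emph{ancestor} of $l$ if there is a directed path of positive length from $i$ to $l$. By \eqref{eq:rec} and downward induction on $i$, this holds exactly when $i<l$ and $n_{li}>0$. A \emph{source} is a vertex with no ancestor. Call a vertex $h$ \emph{thin} if
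\[
n_{hi}\le4\sigma_i\qquad\text{for all }i<h.
\]
Let $S$ be the set of sources, and let $D$ be the set of thin vertices all of whose ancestors are thin. Note that $S\subset D$, and that ancestors of vertices in $D$ lie in $D$.

\begin{lemma}\label{lem:count}
In a triangular model of degree $d$, we have $d\le\sigma(D)+2\sigma(S)$.
\end{lemma}

\begin{proof}
We first show that every $l\notin S$ receives an edge $j\to l$ such that all ancestors of $j$ lie in $D$. Choose $j<l$ for which $\mu:=\mu_{lj}$ is largest. Then $j\to l$ and $0<\mu\le n_{lj}$. We claim that $n_{li}\le\mu\sigma_i$ for all $i<l$. Indeed, $\mu_{li}$ is zero unless $i\to l$, and it is always at most $\mu\sigma_l$. By downward induction on $i$ and Lemma~\ref{lem:graph},
\[
n_{li}=\mu_{li}+\sum_{h:\ i\to h,\ h<l}n_{lh}\le\mu\sum_{h:\ i\to h}\sigma_h\le\mu\sigma_i .
\]
Now let $h$ be an ancestor of $j$, so that $n_{jh}>0$. For every $i<h$, Lemma~\ref{lem:four} gives
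\[
n_{hi}\le\frac{4n_{li}}{n_{lj}}\le4\sigma_i .
\]
So all ancestors of $j$ are thin, and therefore they all lie in $D$.

Let $D_1$ be the set of vertices outside $D$ that receive an edge from $D$, and let $D_2=[k]\setminus(D\cup D_1)$. Take $l\in D_2$ and $j\to l$ as above. Since $l\notin D\cup D_1$, we have $j\notin D$. So $j$ is not a source, and it receives an edge from $D$. Hence every vertex of $D_2$ receives an edge from $D_1$. Summing \eqref{eq:flow} over $D_1$ gives $\sigma(D_2)\le\sigma(D_1)$.

Similarly, every vertex of $(D\setminus S)\cup D_1$ receives an edge from $D$. Summing \eqref{eq:flow} over $D$ gives $\sigma(D)-\sigma(S)+\sigma(D_1)\le\sigma(D)$, that is, $\sigma(D_1)\le\sigma(S)$. Thus
\[
d=\sigma(D)+\sigma(D_1)+\sigma(D_2)\le\sigma(D)+2\sigma(S).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
By Theorem~\ref{thm:deg} and Lemma~\ref{lem:semi}, we may assume that $p$ is a triangular model. Since $d>(r-1)+2(s-1)$, Lemma~\ref{lem:count} shows that $\sigma(S)\ge s$ or $\sigma(D)\ge r$.

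Suppose that $\sigma(S)\ge s$. Choose $J\subset S$ with $|J|\le s$ and $\sigma(J)\ge s$. We have $n_{ji}=0$ for all $j\in S$, so $\dim F_J\le s$ by \eqref{eq:dim}. Lemma~\ref{lem:faces} gives $\rho_p(s)\ge s$.

Suppose that $\sigma(D)\ge r$. List $D$ in increasing order, and let $J$ be the shortest initial segment with $\sigma(J)\ge r$. For $j\in J$, put $w_j=\sum_{i\in J,\,i<j}\sigma_i$. These are distinct integers in $\{0,\dots,r-1\}$. The vertices of $J$ are thin, so \eqref{eq:dim} gives
\[
\dim F_J\le\sum_{j\in J}(1+4w_j)\le\sum_{w=0}^{r-1}(1+4w)=r(2r-1).
\]
Lemma~\ref{lem:faces} gives $\rho_p(r(2r-1))\ge r$.
\end{proof}

\subsection{Tightness}
The following example has no small faces in its two highest ranks.

\begin{example}
Let $a\ge1$ and $k\ge3$. Choose $N\ge a$ and symmetric $N\times N$ matrices $C_1,\dots,C_a$ with $C_iC_j+C_jC_i=2\delta_{ij}I$. Such matrices exist for $N=2^a$. Write $C(y)=\sum_iy_iC_i$ for $y\in\R^a$. Take $N_1=\dots=N_{k-1}=N$, $N_k=1$, and
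\[
V_{ji}=\R I_N\quad(j\le k-2),\qquad V_{k-1,i}=C(\R^a),\qquad V_{ki}=\R^{1\times N}.
\]
Conditions (V1)--(V3) are immediate. An element of $\cZ$ has the form
\[
Z=\begin{bmatrix}P&z\\z^T&u\end{bmatrix},\qquad
P=\begin{bmatrix}X\otimes I_N&B^T\\B&tI_N\end{bmatrix},\qquad
B=\begin{bmatrix}C(y^{(1)})&\cdots&C(y^{(k-2)})\end{bmatrix},
\]
where $X$ is a real symmetric matrix of order $k-2$. Let $Y$ be the matrix with columns $y^{(i)}$, and define
\[
f(P)=\det(X)\bigl(t-\operatorname{trace}(YX^{-1}Y^T)\bigr),\qquad p_{k,a}(Z)=f(P)\bigl(u-z^TP^{-1}z\bigr).
\]
Then $f$ is a form of degree $k-1$. Taking Schur complements gives $\det P=f^N$ and $\det Z=p_{k,a}f^{N-1}$.

We check that $p_{k,a}$ is a triangular model. The polynomial $\lambda\mapsto f(P-\lambda I)$ vanishes at every eigenvalue of the symmetric matrix $P$, so it annihilates $P$. Its constant term is $f(P)$, so $f(P)P^{-1}$ has polynomial entries. Hence $p_{k,a}$ is a form of degree $k$. It divides $\det Z$, so it is hyperbolic in direction $I$. The two determinant identities give $p_{k,a}(TT^T)=\prod_it_i^2$ for $T\in\cT$. This proves the required invariance. It also shows that $p_{k,a}$ is positive on $\cZ_{++}$ and vanishes at each boundary point $TE_JT^T$, $J\ne[k]$. By (H1), its cone is $\cZ_+$.

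All $\sigma_i$ equal $1$, so \eqref{eq:dim} gives two properties of this cone:
\begin{enumerate}
\item[(a)] a face of rank $r\ge2$ has dimension greater than $r$;
\item[(b)] a face of rank at least $k-1$ has dimension greater than $a$.
\end{enumerate}
For $k=3$, we obtain the cubic of a special Vinberg cone \cite{AC},
\[
p_{3,a}=u\,(xt-\|y\|^2)-t\|z_1\|^2-x\|z_2\|^2+2z_1^TC(y)z_2 .
\]
By (b), it satisfies $\rho_{p_{3,a}}(a)=1$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r$ be the claimed bound. Then $r\le r(2r-1)\le m$ and $3r\le d+2$. Apply Theorem~\ref{thm:tradeoff} with $s=r$. Either alternative gives $\rho_p(m)\ge r$.

By \eqref{eq:quat}, quaternionic SDP attains the bound when the first term is the smaller one. For the second term, let $p$ be the product of $\lfloor d/3\rfloor$ copies of $p_{3,m}$ in separate variables. If $d\equiv1\pmod3$, multiply by a new variable. If $d\equiv2\pmod3$, multiply by a Lorentz form in $m+1$ new variables. The cone of $p$ is the product of the cones of these $\lceil d/3\rceil$ factors, and both ranks and dimensions of faces add. A face of dimension at most $m$ has rank at most one in each factor. Hence $\rho_p(m)\le\lceil d/3\rceil$.
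\end{proof}

\begin{example}
The condition $r+2s\le d+2$ in Theorem~\ref{thm:tradeoff} is also tight. For $r\ge s\ge2$, let $p$ be the product of $p_{r-s+3,a}$ and $s-2$ copies of $p_{3,a}$, in separate variables. Its degree is $r+2s-3$. A face of rank at least $s$ has rank at least two in one of the $s-1$ factors, so $\rho_p(s)<s$ by (a). By (b), $\rho_p(a)\le(r-s+1)+(s-2)=r-1$, however large $a$ is.
\end{example}

\section{Rank-One Generated Hyperbolic Programming}
In this section, we consider cones that are \emph{rank-one generated}, meaning that every extreme ray has rank one \cite{ItoLourenco}. Equivalently, $\rho_p(1)=1$. We first show that optimal rank reduction forces a quaternionic structure. We then turn to complexity.

In such a cone, every $x\in\Lambda_+$ is a sum of exactly $\rank(x)$ elements of $\Lambda_+$ of rank one, and of no fewer. To see this, subtract from $x$ the largest possible multiple of an extreme vector of its minimal face. This lowers the rank by (H3), and the claim follows by induction and (H4). By \cite[Propositions 3.6 and 3.7]{ItoLourenco}, each nonzero face $F$ is itself a rank-one generated hyperbolicity cone, for a polynomial of degree $\rank(F)$. The preceding description shows that the two rank functions on $F$ agree.

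\subsection{Rigidity of optimal rank reduction}
By Theorem~\ref{thm:main}, every $p$ of degree at least four has $\rho_p(6)\ge2$. The next theorem concerns the polynomials for which rank one persists as long as this allows.

\begin{theorem}\label{thm:rigid}
Let $p$ be hyperbolic of degree $d\ge4$, and suppose that $\rho_p(5)=1$. Then $\Lambda_+$ has a face of rank $d-2$ that is linearly isomorphic to the cone of positive semidefinite quaternionic matrices of order $d-2$.
\end{theorem}

Theorem~\ref{thm:tradeoff} will supply a face of the right dimension. We identify it by the following lemma, which is a convex analogue of Zak's characterization of Scorza varieties \cite{Zak}.

\begin{lemma}\label{lem:jordan}
Let $p$ be hyperbolic of degree $d\ge2$ on $\R^n$, and let $a\in\{1,2,4\}$. If $\rho_p(a+1)=1$, then $n\ge d+a\binom d2$. If equality holds, then $\Lambda_+$ is linearly isomorphic to the semidefinite cone of order $d$ over $\R$, $\mathbb C$ or $\mathbb H$, respectively.
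\end{lemma}

\begin{proof}
The cone is rank-one generated, and each face of rank two has dimension at least $a+2$. Define an inner product and a commutative product on $\R^n$ by
\[
\langle x,y\rangle=-\partial_x\partial_y\log p\,(e),\qquad
\langle x\circ y,z\rangle=\tfrac12\,\partial_x\partial_y\partial_z\log p\,(e).
\]
Let $u\in\Lambda_+$ have rank one. By (H1), $p$ is affine in direction $u$, so $\phi=\partial_u\log p$ satisfies $\partial_u\phi=-\phi^2$. Differentiating this identity at $e$ gives $u\circ u=\tr(u)u$. On $\Lambda_{++}$, the function $1/\phi(x)=\max\{t:x-tu\in\Lambda_+\}$ is positive and concave. So $\phi$ is convex, and the self-adjoint map $y\mapsto u\circ y$ is positive semidefinite.

A \emph{frame} is a list $u_1,\dots,u_d\in\Lambda_+$ of rank-one elements with sum $e$. Frames exist and form a compact set. The form $p(\sum_i\lambda_iu_i)$ has degree $d$ and is affine in each $\lambda_i$, so it equals $p(e)\prod_i\lambda_i$. Hence $\sum_i\lambda_iu_i$ has eigenvalues $\lambda_1,\dots,\lambda_d$. In particular, the $u_i$ are orthonormal and have trace one. For $i\ne j$ we have $\langle u_i\circ u_j,u_j\rangle=\langle u_i,u_j\rangle=0$, and semidefiniteness gives
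\begin{equation}\label{eq:idem}
u_i\circ u_j=\delta_{ij}u_i .
\end{equation}

Fix $i<j$. Let $F$ be the face with $c=u_i+u_j$ in its relative interior, and let $Y=\spn F\cap\ker\tr$. Given a nonzero $y\in Y$, rescale it so that $v=(c+y)/2$ lies on the relative boundary of $F$. Then $v$ has rank one and trace one. Let $\tau>0$ be maximal with $c-\tau v\in F$. Replacing $u_i,u_j$ by $\tau v,c-\tau v$ gives another frame, so $\tau=\tr(\tau v)=1$. Thus $y=v-v'$ with $v'=c-v$, and $\|y\|^2=2$.

It follows that every $y\in Y$ with $\|y\|^2=2$ is the difference $v-v'$ of a pair that can replace $u_i,u_j$ in the frame. Applying \eqref{eq:idem} to the new frame, we obtain, for all $y\in Y$,
\[
y\circ y=\tfrac12\|y\|^2c,\qquad c\circ y=y,\qquad u_l\circ y=0\quad(l\ne i,j).
\]
Let $W_{ij}$ be the orthogonal complement of $u_i-u_j$ in $Y$. It has dimension at least $a$. For $y\in W_{ij}$, polarizing the first identity gives $(u_i-u_j)\circ y=0$, so $u_i\circ y=u_j\circ y=y/2$. The spaces $\R u_i$ and $W_{ij}$ thus lie in distinct joint eigenspaces of the self-adjoint maps $y\mapsto u_l\circ y$. They are mutually orthogonal, and $n\ge d+a\binom d2$.

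Suppose that equality holds, so that these spaces span $\R^n$ for every frame. Given $x$, choose a frame that maximizes $\sum_i\langle x,u_i\rangle^2$. For a replacement pair as above,
\[
\langle x,v\rangle^2+\langle x,v'\rangle^2=\tfrac12\langle x,c\rangle^2+\tfrac12\langle x,v-v'\rangle^2 ,
\]
and $v-v'$ ranges over a whole sphere in $Y$. Maximality forces $x\perp W_{ij}$ for all $i<j$. Hence $x=\sum_i\lambda_iu_i$. By \eqref{eq:idem}, the product is power-associative, its set of squares is $\Lambda_+$, and a sum of squares of nonzero elements is nonzero. By the theorem of Jordan, von Neumann and Wigner \cite{JNW}, such an algebra is a Euclidean Jordan algebra. Ours has rank $d$, and its Peirce spaces $W_{ij}$ all have dimension $a$. The classification \cite[Chapter V]{FK} identifies it with the stated matrix algebra.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
We have $\rho_p(2)=1$. Theorem~\ref{thm:tradeoff} with $s=2$ and $r=d-2$ gives a face $F$ of rank $r'\ge r$ with $\dim F\le r(2r-1)$. Every face of $F$ of dimension at most five has rank at most one. So Lemma~\ref{lem:jordan} applies to $F$ with $a=4$ and gives $\dim F\ge r'(2r'-1)$. Hence $r'=r$, and we are in the equality case of the lemma.
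\end{proof}

\subsection{Complexity of rank-constrained HP}
Consider the feasibility problem
\begin{equation}\label{eq:feas}
\begin{split}
\textrm{find}\hspace{2mm}&x\in\Lambda_+\\
\textrm{subject to}\hspace{2mm}&Ax=b;\\
&\rank(x)\le r,
\end{split}
\end{equation}
with $A\in\R^{m\times n}$. A small face of large rank lets us embed a sparsity-constrained LP using few constraints. We combine this with the rank padding of \cite{DaiLim}. Recall that exact cover by $3$-sets is NP-complete \cite{GJ}. An instance consists of $h$ triples in a set of size $3t$, with $t\le h$, and asks whether $t$ of them cover the set.

\begin{theorem}\label{thm:hard}
Let $p$ have degree $d$ and a rank-one generated cone. Let $h<r$ be positive integers with $3(r+h)\le d$. Every instance of exact cover with $h$ triples is equivalent to an instance of \eqref{eq:feas} with $m=2(r+h)^2$ and $b\in\{0,1\}^m$. The rows of $A$ are sums of rows of a matrix that depends only on $p$ and $r+h$.
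\end{theorem}

\begin{proof}
Put $N=r+h$. By Theorem~\ref{thm:main}, there is a face $F$ with $\rank(F)\ge N$ and $\dim F\le N(2N-1)$. Write a relative interior point of $F$ as a sum of $\rank(F)$ rank-one elements, and let $u_1,\dots,u_N$ be $N$ of them. By (H4), the rank of each partial sum is its number of terms. By (H3),
\[
\rank\Bigl(\sum_iy_iu_i\Bigr)=\card(y)\qquad\text{for all }y\ge0,
\]
where $\card(y)$ is the number of nonzero entries.

Suppose that $\sum_iy_iu_i\in\Lambda_+$ and $y_j<0$. Then $u_j$ lies in the minimal face of $\sum_{y_i>0}y_iu_i$. This is impossible, since adding $u_j$ raises the rank. So $\sum_iy_iu_i\in\Lambda_+$ exactly when $y\ge0$, and in particular the $u_i$ are linearly independent. The cone they generate is cut out of $\Lambda_+$ by one equation exposing $F$ and $\dim F-N$ further homogeneous equations. Impose these equations, and extend the coordinates $y_i$ to linear functions on $\R^n$.

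Let $H\in\{0,1\}^{3t\times h}$ be the incidence matrix of the instance. Require $H(y_1,\dots,y_h)^T=\mathbf 1$. Among the last $r$ coordinates, fix $r-t$ to be one and $t$ to be zero. The rank constraint now says $\card(y_1,\dots,y_h)\le t$, and it can be met exactly when $t$ triples cover the set. The number of equations is at most
\[
1+2N(N-1)+3t+r\le2N^2,
\]
since $t\le h<r$. We add trivial equations to reach $2N^2$.
\end{proof}

Now take any family with one rank-one generated polynomial in each degree $d$, in $d^{O(1)}$ variables. For $0<\epsilon<1$, choosing $r=\lceil h/\epsilon\rceil$ and $d=3(r+h)$ shows that \eqref{eq:feas} remains NP-hard on instances with $r\ge(1-\epsilon)\sqrt{m/2}$. The reduction is nonuniform: it is given the real matrix in Theorem~\ref{thm:hard}, which depends only on the input size. It is an ordinary polynomial time reduction whenever that matrix is rational and computable in polynomial time. The constant is the best possible for this class, because by \eqref{eq:quat} the rank constraint does not affect the feasibility of quaternionic SDP once $r\ge\sqrt{m/2}$.

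\section{Conclusion}
We determined the best rank reduction bound in hyperbolic programming for every degree $d$ and every number of constraints $m$. It is the quaternionic bound until the rank reaches $\lceil d/3\rceil$, and it stays at $\lceil d/3\rceil$ from then on. We also showed that optimality at five constraints forces a large quaternionic face, and that hardness up to the square root scale holds, nonuniformly, for all rank-one generated families of polynomial dimension.

Our proof obtains small faces through a limiting argument. Whether they can be found efficiently from a description of $p$ remains open.

\end{document}
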